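\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Multi-rate high-order methods with an intrinsic dimension factor\\ and second-order guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many calls to an order-$(p-2)$ oracle are needed to find an approximate stationary point of a function $f:\R^n\to\R$ with Lipschitz $p$th derivative. Kabgani recently proved a bound whose leading term is $n^{3/p}\eps^{-(p+1)/p}$. Under the same assumptions, we replace $n$ by an index $\kappa\leq n$ of the linear space spanned by the differences of $\nabla^{p-2}f$. The method is not given this space. It learns it from random probes, at an additive cost of at most one query per dimension of the space. For $p\geq4$, the index is bounded when the Hessian has a sparsity graph of bounded degree in some unknown basis, and it equals one for generic sums of up to $\Theta_p(n^{p-3})$ ridge functions. In these cases the leading term is that of a method with all $p$ derivatives. For arbitrary $f$, a deterministic version reduces the price of not knowing the Lipschitz constant from $n^2$ times a logarithm to the logarithm alone. For $p\geq4$ it also finds second-order stationary points, with dimension factor $n^{\max\{5/p,\,6/(p+1)\}}$. These bounds are cases of one theorem, which covers H\"older continuous derivatives and every oracle order from $1$ to $p-1$.
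\end{abstract}

\section{Introduction}
\label{sec:intro}

The problem studied in this paper is
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}f(x),
\end{equation}
where $f$ is possibly nonconvex, is bounded below by $f_{\rm low}$, and has an $L$-Lipschitz $p$th derivative for some integer $p\geq3$. H\"older continuity is allowed from Section~\ref{sec:prelim} onward. We call $x$ an \emph{$(\eps_1,\eps_2)$-stationary point} if
\begin{equation}\label{eq:stationary}
\norm{\nabla f(x)}\leq\eps_1,\qquad \lambda_{\min}(\nabla^2f(x))\geq-\eps_2.
\end{equation}
The choice $\eps_2=\infty$ gives first-order stationarity. For a starting point $x_0$, put $\Delta_f:=f(x_0)-f_{\rm low}$ and
\begin{equation}\label{eq:X}
X_1:=L^{1/p}\Delta_f\,\eps_1^{-(p+1)/p},\qquad X_2:=L^{2/(p-1)}\Delta_f\,\eps_2^{-(p+1)/(p-1)}.
\end{equation}

When all derivatives up to order $p$ can be evaluated, regularized Taylor methods find first-order points with the accuracy dependence of $X_1$ \cite{Birgin}, and second-order points with that of $X_1+X_2$ \cite{CGTsecond}. In high dimension, $X_1$ is also a lower bound up to a constant depending on $p$ \cite{Carmon}. Versions that adapt to an unknown H\"older exponent are given in \cite{CGTuniversal}.

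With fewer derivatives, the same exponents of $\eps_1$ and $\eps_2$ can be obtained by finite differences, at the price of a factor depending on $n$. This factor is reduced by keeping each approximation for many iterations \cite{DCJ,DG25}. With an order-$(p-1)$ oracle, Doikov and Grapiglia \cite{DG26} obtain the factor $n^{1/p}$ for first-order points. Cartis, Jerad and Welzel \cite{CJW} obtain the factor $n$ for second-order points. For $p=2$, acceleration lowers the first-order factor to $n^{1/3}$, up to logarithms \cite{Adil}. Zhou, Sugiyama and Suzuki \cite{ZSS} treat H\"older classes of any order using only gradients or only function values.

The closest work is that of Kabgani \cite{Kabgani}, who uses an order-$(p-2)$ oracle. His method rebuilds $\nabla^pf$ about every $n^2$ steps, rebuilds $\nabla^{p-1}f$ about every $n$ steps, and transports the second tensor with the first. Starting from a guess $L_0$ for $L$, it finds a first-order point with
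\begin{equation}\label{eq:previous}
\cO_p\!\left(n^{3/p}L_{\max}^{1/p}\Delta_f\,\eps_1^{-(p+1)/p}+n^2\left[1+\log_2\frac{L_{\max}}{L_0}\right]\right),\qquad L_{\max}:=\max\{L_0,2L\},
\end{equation}
queries. He shows that no choice of the two periods lowers the factor $n^{3/p}$ in his bound, and he names structured reconstructions and oracles of still lower order as open directions. Universal methods for H\"older classes are posed as an open direction in \cite{DG26}.

It has long been known that a \emph{given} sparsity pattern makes finite differences cheaper \cite{CPR,PT,NR}, and that a given partially separable form makes derivative approximation easier \cite{GT}. Unknown sparsity in the coordinate basis can be handled by compressed sensing \cite{BSV,Tyagi}. The linear span of sampled Hessians has been used to identify ridge directions \cite{FVD} and to find a basis in which a function becomes sparse \cite{Ba}. We also work with a span of derivatives, but we never identify a basis or a decomposition. Every slice of $\nabla^{p-1}f$ lies in the span of the differences of $\nabla^{p-2}f$, and the slices are linked by symmetry. This can leave so little freedom that a few directional derivatives determine the whole tensor.

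Second-order stationarity raises a separate difficulty. Short steps along negative curvature decrease $f$ very little in proportion to their length, so they can carry the iterate far from the points where the tensors were built. We control this by attaching a small penalty to each reconstruction point, in the spirit of the variational principles of Ekeland \cite{Ekeland} and Borwein and Preiss \cite{BP}. Accumulated proximal terms are used for a different purpose in \cite{AZ}.

\subsection{Contributions}

The main result is Theorem~\ref{thm:main}. Items (i)--(iii) below use the oracle and the assumptions of \cite{Kabgani}.

\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textbf{An intrinsic dimension factor.}
Let $w$ be the dimension of the span of the differences $\nabla^{p-2}f(x)-\nabla^{p-2}f(y)$, and let $\kappa\leq n$ be its index (Definition~\ref{def:index}). Without knowing either, the method finds a first-order point with
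\begin{equation}\label{eq:intro-structured}
\cO_p\!\left(\kappa^{3/p}X_1+\kappa^2+w+\left|\log_2\frac{L}{L_0}\right|\right)
\end{equation}
queries. This holds with any prescribed probability less than one, and the bound does not depend on that probability. We always have $\kappa=\cO_p(1+w^{1/(p-2)})$. Table~\ref{tab:examples} gives examples.

\item \textbf{Cheaper adaptation to the Lipschitz constant.}
A deterministic version uses
\begin{equation}\label{eq:intro-dense}
\cO_p\!\left(n^{3/p}X_1+n^2+\left|\log_2\frac{L}{L_0}\right|\right)
\end{equation}
queries for every $f$. The logarithm is no longer multiplied by $n^2$, and a guess that is too large no longer enters the leading term. Alternating the two versions attains the smaller of \eqref{eq:intro-structured} and \eqref{eq:intro-dense}.

\item \textbf{Second-order stationarity.}
For $p\geq4$, both versions find $(\eps_1,\eps_2)$-stationary points. The leading term is at most of order $\kappa^{\max\{5/p,\,6/(p+1)\}}(X_1+X_2)$, with $\kappa=n$ for the deterministic version. For $p\geq6$ the factor is smaller than the factor $n$ of \cite{CJW}, although the oracle is weaker. With the order-$(p-1)$ oracle of \cite{CJW}, our factor is $\kappa^{2/p}$.

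\item \textbf{H\"older classes and other oracle orders.}
The theorem holds for each oracle order $1\leq q<p$ and each H\"older exponent $\nu\in(0,1]$. The method needs only a positive lower bound on $\nu$, and that lower bound does not appear in the query bound.
\end{enumerate}

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Structure of $f$, unknown to the method & Factor multiplying $X_1$ & Bound on $w$\\
\midrule
Hessian graph of degree at most $d$ in some basis & $(d+1)^{3/p}$ & $n(d+1)^{p-3}$\\
$J$ terms, each depending on $d$ linear forms & $d^{3/p}J^{3/(p(p-2))}$ & $Jd^{p-2}$\\
$J\leq\binom{n+p-4}{p-3}$ ridge terms with generic directions & $1$ & $J$\\
\bottomrule
\end{tabular}
\caption{Instances of \eqref{eq:intro-structured} for $p\geq4$, from Proposition~\ref{prop:index}. In every row the factor in \eqref{eq:previous} is $n^{3/p}$.}
\label{tab:examples}
\end{table}

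We do not lower the first-order exponent $3/p$ for functions with $\kappa=n$. For those functions the gains are (ii)--(iv). We also prove no lower bound for the second-order factors. As in \cite{Kabgani}, the oracle is exact and only queries are counted.

\subsection{Organization}

Section~\ref{sec:prelim} fixes the setting and recalls some facts about polynomials. Section~\ref{sec:reconstruction} introduces the index and proves the reconstruction and transport estimates. The method is stated in Section~\ref{sec:method}, and its steps are counted in Section~\ref{sec:analysis}. Section~\ref{sec:complexity} contains the query bounds, and Section~\ref{sec:conclusions} lists open questions. The estimates of the index are proved in the appendix.

\section{Preliminaries and notation}
\label{sec:prelim}

Let $B(x,R)$ be the closed Euclidean ball with center $x$ and radius $R$. Let $\cS^j$ be the space of symmetric $j$-linear forms on $\R^n$. For $T\in\cS^j$, the form $T[u_1,\ldots,u_i]\in\cS^{j-i}$ is obtained by fixing $i$ arguments, and $T[u]^i$ means that all of them equal $u$. The operator norm is $\norm{T}$ and the Frobenius norm is $\norm{T}_F$, so that $\norm{T}\leq\norm{T}_F\leq n^{j/2}\norm{T}$. Orthogonality of forms refers to the Frobenius inner product. Constants in $\cO_p(\cdot)$ and $\Theta_p(\cdot)$ depend on $p$ alone.

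Fix integers $p\geq3$ and $1\leq q<p$, and put
\[
r:=p-q,\qquad G:=\nabla^qf.
\]

\begin{assumption}[Objective function]\label{ass:main}
The function $f\in C^p(\R^n)$ satisfies $f\geq f_{\rm low}$, and for some $L>0$ and $\nu\in(0,1]$,
\begin{equation}\label{eq:holder}
\norm{\nabla^pf(x)-\nabla^pf(y)}\leq L\norm{x-y}^\nu\qquad\text{for all }x,y\in\R^n.
\end{equation}
\end{assumption}

\begin{definition}[Order-$q$ oracle]
One query at $x$ returns $(f(x),\nabla f(x),\ldots,\nabla^qf(x))$. Stored answers may be used again free of charge.
\end{definition}

The setting of \cite{Kabgani} is $r=2$, $\nu=1$. The tolerances satisfy $0<\eps_1<\infty$ and $0<\eps_2\leq\infty$. When $q=1$ we require $\eps_2=\infty$, so that one query always decides \eqref{eq:stationary}. The functions
\begin{equation}\label{eq:mu}
\mu(t):=\min\{\eps_1t,\ \eps_2t^2\},\qquad \rho(t):=\max\{t/\eps_1,\ \sqrt{t/\eps_2}\},\qquad t>0,
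\end{equation}
are increasing and inverse to each other. For $0<c\leq1$,
\begin{equation}\label{eq:scaling}
\mu(ct)\geq c^2\mu(t),\qquad c\rho(t)\leq\rho(ct)\leq\sqrt c\,\rho(t).
\end{equation}

For $z\in\R^n$ and $h>0$, Taylor's theorem and \eqref{eq:holder} give, whenever $\norm u\leq1$,
\begin{equation}\label{eq:taylor}
\norm{G(z+hu)-Q_{z,h}(u)}_F\leq n^{q/2}Lh^{r+\nu},\qquad
Q_{z,h}(u):=\sum_{i=0}^r\frac{h^i}{i!}\nabla^{q+i}f(z)[u]^i.
\end{equation}

We use three facts about polynomials. First, Lagrange interpolation gives weights $c_{jl}$, depending only on $r$, such that every univariate polynomial $\psi$ of degree at most $r$ satisfies
\begin{equation}\label{eq:weights}
\psi^{(j)}(0)=\sum_{l=0}^rc_{jl}\,\psi(l/r),\qquad 1\leq j\leq r.
\end{equation}
Taking $\psi=1$ and $\psi(t)=t$ shows that $\sum_lc_{jl}=0$ and $C_r:=\max_j\sum_l|c_{jl}|\geq1$.

Second, let
\[
\Sigma_{k,j}:=\{m/j:\ m\in\{0,1,2,\ldots\}^k,\ m_1+\cdots+m_k=j\}.
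\]
This set has $\binom{k+j-1}{j}\leq k^j$ elements. A homogeneous polynomial of degree $j$ on $\R^k$ that vanishes on $\Sigma_{k,j}$ is zero. Indeed, the polynomial $\prod_{i=1}^k\prod_{l=0}^{m_i-1}\bigl(jt_i-l(t_1+\cdots+t_k)\bigr)$ vanishes at every point of $\Sigma_{k,j}$ except $m/j$. Evaluation on $\Sigma_{k,j}$ is therefore a surjection between spaces of equal dimension.

Third, we use the Remez inequality of Brudnyi and Ganzburg \cite{BG}. If $K\subset\R^n$ is a convex body, $E\subseteq K$ is measurable with $\operatorname{vol}E\geq\beta\operatorname{vol}K>0$, and $\psi$ is a real polynomial of degree at most $r$, then
\begin{equation}\label{eq:remez}
\sup_K|\psi|\leq(4n/\beta)^r\sup_E|\psi|.
\end{equation}

\section{Structured reconstruction and nested transport}
\label{sec:reconstruction}

\subsection{The index of a space of tensors}

The structure we exploit is recorded by the space
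\[
W_f:=\operatorname{span}\{G(x)-G(y):x,y\in\R^n\}\subseteq\cS^q.
\]
Adding a polynomial of degree at most $q$ to $f$ does not change it. For a subspace $W\subseteq\cS^q$ and $j\geq1$, put
\[
W^{(j)}:=\{T\in\cS^{q+j}:\ T[u_1,\ldots,u_j]\in W\text{ for all }u_1,\ldots,u_j\in\R^n\}.
\]
This is the $j$th \emph{prolongation} of $W$, a standard object in the theory of overdetermined differential systems \cite{Bryant}. Differentiating $G$ shows that $\nabla^{q+j}f(x)\in W_f^{(j)}$ for $1\leq j\leq r$.

\begin{definition}[Index]\label{def:index}
Unit vectors $v_1,\ldots,v_k$ are \emph{determining} for $W$ if $A=0$ is the only element of $W^{(1)}$ with $A[v_1]=\cdots=A[v_k]=0$. The \emph{index} $\kappa(W)$ is the least $k\geq1$ for which such vectors exist.
\end{definition}

An orthonormal basis is always determining, so $\kappa(W)\leq n$, with equality for $W=\cS^q$. The index does not decrease when $W$ is enlarged. No stencil with fewer than $\kappa(W)$ points can recover $\nabla^{q+1}f$ for all polynomials with $W_f\subseteq W$, provided $W^{(1)}\neq\{0\}$. Indeed, some nonzero $A\in W^{(1)}$ satisfies $A[y]=0$ at every stencil point $y$, and then the oracle for $x\mapsto A[x]^{q+1}$ returns only zeros.

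\begin{proposition}[Estimates of the index]\label{prop:index}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item Every nonzero subspace $W\subseteq\cS^q$ satisfies $\kappa(W)\leq(q!\dim W)^{1/q}$.
\item If $f(x)=\sum_{i=1}^Jg_i(U_ix)$ with $U_i\in\R^{d\times n}$ and $g_i\in C^q(\R^d)$, then $\dim W_f\leq Jd^q$ and $\kappa(W_f)\leq d\,(q!J)^{1/q}$.
\item Let $q\geq2$. Suppose that $\R^n$ has a basis $b_1,\ldots,b_n$ such that, for each $i$, the function $x\mapsto\nabla^2f(x)[b_i,b_l]$ is nonconstant for at most $d$ indices $l>i$. Then $\dim W_f\leq n(d+1)^{q-1}$ and $\kappa(W_f)\leq d+1$.
\item Let $q\geq2$ and $f(x)=\sum_{i=1}^Jg_i(\langle a_i,x\rangle)$ with $g_i\in C^q(\R)$. If the tensors $a_i^{\otimes(q-1)}$ are linearly independent, then $\kappa(W_f)=1$. This independence holds for generic $a_1,\ldots,a_J$ when $J\leq\binom{n+q-2}{q-1}$.
\end{enumerate}
\end{proposition}
\begin{proof}
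The proof is in Appendix~\ref{app:proofs}.
\end{proof}

Part (c) covers band matrices and sparsity graphs of bounded degree. It also covers some Hessians with dense rows. For example, an arrowhead pattern has $d=1$.

\subsection{Finite-difference reconstructions}

The method will know only a subspace $W$, which may miss part of $W_f$. We now show that a reconstruction based on $W$ is accurate as soon as a random difference of $G$ has even a small chance of lying in $W$.

Fix $W$ and $j\in\{1,\ldots,r\}$. Let $k=\kappa(W)$, and let the columns $v_1,\ldots,v_k$ of $V\in\R^{n\times k}$ be determining for $W$. Write $\Pi$ for the orthogonal projection of $\cS^q$ onto $W^\perp$. Define a linear map on $\cS^{q+j}$ by
\[
\Lambda T:=\Bigl(\bigl(T[Vt]^j\bigr)_{t\in\Sigma_{k,j}},\ \bigl(\Pi(T[u]^j)\bigr)_{u\in\Sigma_{n,j}}\Bigr).
\]
All the vectors $Vt$ and $u$ in this formula have norm at most one.

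\begin{lemma}[Injectivity]\label{lem:injective}
The map $\Lambda$ is injective.
\end{lemma}
\begin{proof}
Suppose that $\Lambda T=0$. By the property of the sets $\Sigma_{k,j}$ and $\Sigma_{n,j}$, we have $T[Vt]^j=0$ for all $t\in\R^k$ and $\Pi(T[u]^j)=0$ for all $u\in\R^n$. Polarization gives $T[v_{i_1},\ldots,v_{i_j}]=0$ for all indices, and $T\in W^{(j)}$.

We claim that, for $m=0,\ldots,j$,
\[
T[u_1,\ldots,u_m,v_{i_{m+1}},\ldots,v_{i_j}]=0\qquad\text{for all vectors }u_1,\ldots,u_m\text{ and all indices}.
\]
The case $m=0$ has just been shown. Assume the claim for some $m<j$. The form $A:=T[u_1,\ldots,u_m,v_{i_{m+2}},\ldots,v_{i_j}]$ lies in $W^{(1)}$, and by symmetry $A[v_i]=0$ for every $i$. Hence $A=0$, which gives the claim for $m+1$. The case $m=j$ says that $T=0$.
\end{proof}

Let $\Lambda^+$ be the least-squares left inverse of $\Lambda$. Choose $\gamma\geq1$ such that $\norm{\Lambda^+Y}\leq\gamma\max_\iota\norm{Y_\iota}_F$ for every array $Y=(Y_\iota)$ of $q$-forms. Such a number can be computed from the smallest singular value of $\Lambda$, without queries. Given $\eta>0$, $\beta\in(0,1)$ and $\nu_0\in(0,\nu]$, set
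\begin{equation}\label{eq:h}
\Gamma:=\gamma\,C_r\,n^{q/2}(4n/\beta)^r\geq1,\qquad h:=\eta\,\Gamma^{-1/\nu_0}.
\end{equation}
The reconstruction of $\nabla^{q+j}f(z)$ is
\begin{equation}\label{eq:That}
\widehat T:=\Lambda^+\bigl((D_t)_{t\in\Sigma_{k,j}},\,0\bigr),\qquad
D_t:=h^{-j}\sum_{l=0}^rc_{jl}\,G\!\left(z+\frac{lh}{r}Vt\right).
\end{equation}
If $z$ has already been queried, it takes at most $rk^j$ new queries. Finally, let
\begin{equation}\label{eq:omega}
\omega(W,z,h):=\mathbb P\bigl[G(z+h\xi)-G(z)\in W\bigr],\qquad \xi\text{ uniform in }B(0,1).
\end{equation}

\begin{lemma}[Reconstruction of $\nabla^{q+j}f$]\label{lem:reconstruction}
If $\omega(W,z,h)\geq\beta$, then
\[
\norm{\widehat T-\nabla^{q+j}f(z)}\leq L\eta^{r+\nu-j}.
\]
\end{lemma}
\begin{proof}
Write $T:=\nabla^{q+j}f(z)$, $Q:=Q_{z,h}$ and $e:=n^{q/2}Lh^{r+\nu}$. Applying \eqref{eq:weights} to $s\mapsto Q(su)$ gives
\begin{equation}\label{eq:line}
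h^jT[u]^j=\sum_{l=0}^rc_{jl}\,Q(lu/r)=\sum_{l=0}^rc_{jl}\bigl(Q(lu/r)-G(z)\bigr).
\end{equation}
The first equality and \eqref{eq:taylor} yield $\norm{D_t-T[Vt]^j}_F\leq C_r\,e\,h^{-j}$ for $t\in\Sigma_{k,j}$.

Next, let $E$ be the closed set of all $u\in B(0,1)$ with $G(z+hu)-G(z)\in W$. Its relative volume is at least $\beta$. For $Z\in W^\perp$ with $\norm Z_F=1$, consider the polynomial $\psi(u):=\langle Z,Q(u)-G(z)\rangle$. On $E$ it equals $\langle Z,Q(u)-G(z+hu)\rangle$, so $|\psi|\leq e$ there. By \eqref{eq:remez}, $|\psi|\leq(4n/\beta)^re$ on the whole ball. Taking the supremum over $Z$ in the second equality of \eqref{eq:line} gives
\[
\norm{\Pi(T[u]^j)}_F\leq C_r(4n/\beta)^r\,e\,h^{-j},\qquad\norm u\leq1.
\]

Thus every component of $((D_t),0)-\Lambda T$ has Frobenius norm at most $C_r(4n/\beta)^reh^{-j}$. Since $\widehat T-T=\Lambda^+\bigl(((D_t),0)-\Lambda T\bigr)$, we obtain $\norm{\widehat T-T}\leq\Gamma Lh^{r+\nu-j}$. The claim follows from \eqref{eq:h}, because $r+\nu-j\geq\nu_0$.
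\end{proof}

Both $\gamma$ and $\beta$ affect the difference step $h$, but neither affects the number of queries.

\subsection{Nested transport}

Let $\widehat T_j\in\cS^{q+j}$ approximate $\nabla^{q+j}f$ at a reference point $z_j$, for $j=1,\ldots,r$. We merge these tensors into one polynomial. Starting from $P_{r+1}:=0$, define
\begin{equation}\label{eq:P}
P_j(y):=P_{j+1}(y)+\frac1{(q+j)!}\bigl(\widehat T_j-\nabla^{q+j}P_{j+1}(z_j)\bigr)[y-z_j]^{q+j},\qquad j=r,\ldots,1,
\end{equation}
and put $P:=P_1$. The difference $P-P_j$ has degree less than $q+j$, so
\begin{equation}\label{eq:interpolation}
\nabla^{q+j}P(z_j)=\widehat T_j,\qquad j=1,\ldots,r.
\end{equation}
For $r=2$ we have $\nabla^{p-1}P(y)=\widehat T_1+\widehat T_2[y-z_1]$, which is the affine transport of \cite{Kabgani}. The model at a queried point $x$ is
\begin{equation}\label{eq:model}
M(y):=P(y)+\sum_{i=0}^q\frac1{i!}\nabla^i(f-P)(x)[y-x]^i.
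\end{equation}

\begin{lemma}[Nested transport bound]\label{lem:transport}
Let $0<R_0\leq R_1\leq\cdots\leq R_r$. Suppose that
\[
\norm{x-z_j}\leq R_j,\qquad\norm{\widehat T_j-\nabla^{q+j}f(z_j)}\leq LR_0^{r+\nu-j},\qquad j=1,\ldots,r.
\]
Put $K:=3^rLR_r^\nu\prod_{j=1}^{r-1}R_j$. Then
\[
\norm{\nabla^i(f-M)(y)}\leq K\norm{y-x}^{q+1-i}\qquad\text{for }y\in B(x,R_0),\ 0\leq i\leq q.
\]
\end{lemma}
\begin{proof}
Let $g:=f-P$, and let $E_j$ be the maximum of $\norm{\nabla^{q+j}g}$ on $B(x,R_j)$. By \eqref{eq:interpolation}, $\norm{\nabla^{q+j}g(z_j)}\leq LR_0^{r+\nu-j}$. Since $\nabla^pP$ is constant, \eqref{eq:holder} gives
\[
E_r\leq LR_0^\nu+L(2R_r)^\nu\leq3LR_r^\nu.
\]
For $j<r$, the segment from $z_j$ to any point of $B(x,R_j)$ has length at most $2R_j$ and lies in $B(x,R_{j+1})$. Hence
\[
E_j\leq LR_0^{r+\nu-j}+2R_jE_{j+1}.
\]
Because $R_0^{r+\nu-j}\leq R_r^\nu\prod_{l=j}^{r-1}R_l$, downward induction gives $E_j\leq3^{r-j+1}LR_r^\nu\prod_{l=j}^{r-1}R_l$. In particular, $E_1\leq K$. The function $f-M$ is the remainder of the degree-$q$ Taylor expansion of $g$ at $x$, and the result follows.
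\end{proof}

\section{The penalized multi-rate method}
\label{sec:method}

The method is organized in nested blocks. A block of level $0$ is a single trust-region \emph{step}. A block of level $j\geq1$ reconstructs $\nabla^{q+j}f$ at its reference point and then runs $k$ blocks of level $j-1$, where $k$ is the index of the space learned so far. Blocks of level $r$ are called \emph{outer blocks}. For $r=2$ and $k=n$, these are the periods of \cite{Kabgani} up to constants.

\subsection{Parameters, penalties, and local model}

Put $b:=1/(24(r+1))$ and $\chi:=\eps_1/\eps_2\geq0$, and define the increasing function
\[
\phi(t):=6b\,\eps_1\bigl(\sqrt{\chi^2+t^2}-\chi\bigr),\qquad t\geq0.
\]
For $t>0$ we have $\sqrt{\chi^2+t^2}-\chi\geq t^2/(t+2\chi)\geq t^2/(3\max\{t,\chi\})$. Therefore
\begin{equation}\label{eq:phi}
\phi(0)=0,\qquad\phi(t)\geq2b\,\mu(t)\quad(t>0).
\end{equation}
The function $y\mapsto\phi(\norm{y-z})$ is $6b\eps_1$-Lipschitz. If $\eps_2<\infty$, it is smooth and its Hessian is at most $6b\eps_2I$.

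Consider a step from $x$ with radius $\delta$, whose enclosing blocks have reference points $z_1,\ldots,z_r$. It uses the model \eqref{eq:model} and the penalty $\pi(y):=\sum_{j=1}^r\phi(\norm{y-z_j})$. A trial point $y\in B(x,\delta)$ is \emph{admissible} if
\begin{equation}\label{eq:admD}
M(y)+\pi(y)\leq f(x)+\pi(x)-2b\,\mu(\delta),
\end{equation}
or if
\begin{equation}\label{eq:admS}
\norm{\nabla M(y)}\leq\eps_1/2\quad\text{and}\quad\lambda_{\min}(\nabla^2M(y))\geq-\eps_2/2.
\end{equation}

\begin{lemma}[Existence of an admissible point]\label{lem:admissible}
Every minimizer of $M(y)+\pi(y)+\phi(\norm{y-x})$ over $B(x,\delta)$ is admissible.
\end{lemma}
\begin{proof}
If the minimizer $y$ is on the boundary, comparison with the value at $x$ and \eqref{eq:phi} give \eqref{eq:admD}. Suppose that $y$ is interior. The function added to $M$ is a sum of $r+1$ penalties, so it is $(\eps_1/4)$-Lipschitz. Local minimality then forces $\norm{\nabla M(y)}\leq\eps_1/4$. If $\eps_2<\infty$, the Hessian of this sum is at most $(\eps_2/4)I$, and the second-order necessary condition gives $\nabla^2M(y)\succeq-(\eps_2/4)I$. Thus \eqref{eq:admS} holds.
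\end{proof}

\subsection{Blocks and step acceptance}

A step is \emph{accepted} if
\begin{equation}\label{eq:accept}
f(y)+\pi(y)\leq f(x)+\pi(x)-b\,\mu(\delta),
\end{equation}
and \emph{rejected} otherwise. The \emph{points of a block} are the inputs and outputs of all steps executed within it. They include its reference point, and all of them have been queried. Algorithm~\ref{alg:main} states the method. The variables $W$, $\delta$ and $\eta$ are shared by all calls, and the other variables are local. The value of $\eta$ is always the smallest value taken by $\delta$ so far.

\begin{algorithm}[ht]
\caption{Penalized multi-rate method}
\label{alg:main}
\begin{algorithmic}[1]
\Require $x_0$, tolerances $\eps_1,\eps_2$, a radius $\delta_0>0$, a subspace $W_0\subseteq\cS^q$, $\alpha\in(0,1)$, $\nu_0\in(0,\nu]$.
\State $W\gets W_0$, $\delta\gets\delta_0$, $\eta\gets\delta_0$, $z\gets x_0$. Fix $\beta:=\alpha n^{-q}$.
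\State Query $x_0$. If it satisfies \eqref{eq:stationary}, output it and stop.
\Loop
  \State $z\gets\textsc{Block}(r,z,0,0)$.
\EndLoop
\Statex
\Function{Block}{$j,z,P,\pi$}
  \If{$j=0$}
    \State Form the model \eqref{eq:model} at $x=z$, and choose an admissible $y\in B(x,\delta)$.
    \State Query $y$. If it satisfies \eqref{eq:stationary}, output it and stop the whole method.
    \If{\eqref{eq:accept} holds}
      \State $\delta\gets2\delta$; \Return $y$.
    \Else
      \State $\delta\gets\delta/2$; $\eta\gets\min\{\eta,\delta\}$; \Return $z$.
    \EndIf
  \EndIf
  \Repeat
    \State Compute $k=\kappa(W)$, determining directions $V$, and $h$ from \eqref{eq:h}.
    \State Draw $\xi$ uniformly from $B(0,1)$, query $z+h\xi$, and set $Y\gets G(z+h\xi)-G(z)$.
    \State If $Y\in W$, this \emph{probe passes}. Otherwise it \emph{fails}, and $W\gets W+\R Y$.
  \Until{a probe passes}
  \State Compute $\widehat T$ from \eqref{eq:That}.
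  \State $P'\gets P+\frac1{(q+j)!}\bigl(\widehat T-\nabla^{q+j}P(z)\bigr)[\,\cdot-z]^{q+j}$; \ $\pi'\gets\pi+\phi(\norm{\cdot-z})$; \ $y_0\gets z$.
  \For{$i=1,\ldots,k$}
    \State $y_i\gets\textsc{Block}(j-1,y_{i-1},P',\pi')$.
  \EndFor
  \State \Return a point of this block at which $f+\pi$ is smallest.
\EndFunction
\end{algorithmic}
\end{algorithm}

All unspecified choices are made by fixed measurable rules. The input $W_0$ is arbitrary. We take $W_0=\{0\}$ to learn the structure from scratch, and $W_0=\cS^q$ to use dense reconstructions. From now on,
\begin{equation}\label{eq:kappa}
\kappa:=\kappa(W_0+W_f),\qquad w:=\dim(W_0+W_f)-\dim W_0.
\end{equation}

The space $W$ only grows, and it stays inside $W_0+W_f$. Hence at most $w$ probes fail in the whole run, and the successive values of $k$ are nondecreasing and at most $\kappa$. Induction on $j$ gives two consequences. A block of level $j$ contains at most $\kappa^j$ steps. A completed block of level $j\geq1$ with parameter $k$ contains at least $k^j$ steps.

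\section{Model errors and convergence analysis}
\label{sec:analysis}

The analysis shows that a step of small radius can be rejected only far from some reference point, apart from the steps of one outer block. The penalties ensure that a block reaching such a distance decreases the objective enough to pay for all of its steps.

\subsection{Reliable probes and blockwise decrease}

Call a probe \emph{weak} if $\omega(W,z,h)<\beta$ at the moment it is drawn. Let $\mathcal E$ be the event that no weak probe passes. On $\mathcal E$, Lemma~\ref{lem:reconstruction} applies to every reconstruction.

\begin{lemma}[Reliability of the probes]\label{lem:probes}
We have $\mathbb P(\mathcal E)\geq1-\alpha$. If $W_f\subseteq W_0$, then every probe passes and none is weak.
\end{lemma}
\begin{proof}
If $W_f\subseteq W$, then $\omega=1$. This proves the second statement. It also shows that no probe is weak once $w$ probes have failed. So if some weak probe passes, the first one to do so is among the first $w$ weak probes. Whether a probe is weak is determined by the history before it is drawn. Given that history, a weak probe passes with probability less than $\beta$. Therefore $\mathbb P(\mathcal E^c)\leq w\beta\leq n^q\beta=\alpha$.
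\end{proof}

For a completed block with inputs $z$ and $\pi$ and output $z^+$, define its \emph{gain} as $(f+\pi)(z)-(f+\pi)(z^+)$. An accepted step of radius $\delta$ has gain at least $b\mu(\delta)$, and a rejected step has gain zero.

\begin{lemma}[Gain of a block]\label{lem:gain}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item Every point $x$ of a completed block satisfies $(f+\pi)(x)\leq(f+\pi)(z)$. In particular, gains are nonnegative.
\item If its level is at least one, its gain is at least $\phi(\norm{x-z})$ for each of its points $x$.
\item For each $j\in\{0,\ldots,r\}$, the gains of all level-$j$ blocks contained in completed outer blocks sum to at most $\Delta_f$.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove (a) and (b) by induction on the level. At level $0$, (a) follows from \eqref{eq:accept}. At level $j\geq1$, the $k$ subblocks use the penalty $\pi'$, and each starts at the output of the previous one. By (a) for these subblocks, every point $x$ of the block satisfies
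\[
(f+\pi)(x)+\phi(\norm{x-z})=(f+\pi')(x)\leq(f+\pi')(z)=(f+\pi)(z).
\]
This gives (a). It also gives (b), because $(f+\pi)(z^+)\leq(f+\pi)(x)$.

For (c), the gains of the $k$ subblocks sum to
\[
(f+\pi')(z)-(f+\pi')(y_k)\leq(f+\pi)(z)-(f+\pi)(y_k)\leq(f+\pi)(z)-(f+\pi)(z^+).
\]
So the total gain at level $j-1$ is at most the total gain at level $j$. Outer blocks have $\pi=0$, and their gains telescope to at most $\Delta_f$.
\end{proof}

\subsection{Accepted steps and finite termination}

The decrease that can be guaranteed per query is described by the function
\begin{equation}\label{eq:Psi}
\Psi(t):=\frac Lt\,\rho(\kappa^rt)^\nu\,\rho(t)^{q+1}\prod_{j=1}^{r-1}\rho(\kappa^jt),\qquad t>0.
\end{equation}
The exponents of $\rho$ add up to $p+\nu\geq3$. By \eqref{eq:scaling},
\begin{equation}\label{eq:Psi-scaling}
\Psi(ct)\leq\sqrt c\,\Psi(t),\qquad0<c\leq1.
\end{equation}
Thus the continuous function $\Psi$ increases strictly from $0$ to $\infty$, and there is a unique $\tau>0$ with
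\begin{equation}\label{eq:tau}
\Psi(\tau)=1.
\end{equation}
For the analysis only, set
\begin{equation}\label{eq:theta}
\theta:=(b/3^r)^2\,\tau,\qquad R_j:=\rho(\kappa^j\theta),\quad j=0,\ldots,r.
\end{equation}
Call a step \emph{small} if its radius satisfies $\delta\leq R_0$.

\begin{proposition}[Acceptance of small steps]\label{prop:small}
Assume that $\mathcal E$ holds. Consider a small step from $x$ in an outer block that began with $\eta\leq R_0$. If $\norm{x-z_j}\leq R_j$ for all $j=1,\ldots,r$, then the step is accepted or it stops the method.
\end{proposition}
\begin{proof}
The tensors used by this step were all reconstructed within the same outer block, hence with $\eta\leq R_0$. By Lemma~\ref{lem:reconstruction}, the hypotheses of Lemma~\ref{lem:transport} hold. By \eqref{eq:Psi}--\eqref{eq:theta}, the constant $K$ of that lemma satisfies
\[
KR_0^{q+1}=3^r\Psi(\theta)\,\theta\leq b\,\theta=b\,\mu(R_0).
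\]
Since $q+1\geq2$ and $\delta\leq R_0$, \eqref{eq:scaling} gives $K\delta^{q+1}\leq b\mu(\delta)$. Therefore the trial point satisfies
\[
|f(y)-M(y)|\leq b\mu(\delta),\qquad\norm{\nabla(f-M)(y)}\leq b\mu(\delta)/\delta\leq b\eps_1.
\]
If $\eps_2<\infty$, then $q\geq2$, and also $\norm{\nabla^2(f-M)(y)}\leq b\mu(\delta)/\delta^2\leq b\eps_2$. Consequently, \eqref{eq:admD} implies \eqref{eq:accept}, and \eqref{eq:admS} implies that $y$ satisfies \eqref{eq:stationary}.
\end{proof}

\begin{theorem}[Finite termination and step bound]\label{thm:steps}
On $\mathcal E$, Algorithm~\ref{alg:main} stops. The number $S$ of steps in its completed outer blocks satisfies
\begin{equation}\label{eq:S}
S\leq\frac{(r+8)\Delta_f}{b\theta}+2\kappa^r+1+\left|\log_2\frac{\delta_0}{R_0}\right|.
\end{equation}
\end{theorem}
\begin{proof}
Consider any finite initial sequence of completed outer blocks, and let $S$ be its number of steps. None of these steps stops the method.

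\emph{Rejected small steps.} By Proposition~\ref{prop:small}, each such step is of one of two kinds.

A step of the first kind lies in an outer block that began with $\eta>R_0$. At the start of a small step we have $\eta\leq\delta\leq R_0$, and $\eta$ never increases. So all steps of this kind lie in a single outer block, and there are at most $\kappa^r$ of them.

A step of the second kind has $\norm{x-z_j}>R_j$ for some $j\in\{1,\ldots,r\}$. By Lemma~\ref{lem:gain}(b) and \eqref{eq:phi}, its enclosing block of level $j$ has gain at least $2b\mu(R_j)=2b\kappa^j\theta$. By Lemma~\ref{lem:gain}(c), there are at most $\Delta_f/(2b\kappa^j\theta)$ such blocks of level $j$. Each contains at most $\kappa^j$ steps. Summing over $j$, the number of rejected small steps of both kinds is at most
\begin{equation}\label{eq:rejected}
\kappa^r+\frac{r\Delta_f}{2b\theta}.
\end{equation}

\emph{All steps.} Let $\bar\delta\in(R_0/2,R_0]$ be the number of the form $2^m\delta_0$ with $m\in\mathbb Z$. The quantity $U:=|\log_2(\delta/\bar\delta)|$ is a nonnegative integer, and each step changes it by exactly one. It increases only at a rejected step with $\delta\leq\bar\delta$, or at an accepted step with $\delta\geq\bar\delta$. The former steps are counted by \eqref{eq:rejected}. Each of the latter has gain at least $b\mu(R_0/2)\geq b\theta/4$, so Lemma~\ref{lem:gain}(c) allows at most $4\Delta_f/(b\theta)$ of them.

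The number of decreases of $U$ is at most the number of increases plus the initial value of $U$. That initial value is at most $1+|\log_2(\delta_0/R_0)|$. This proves \eqref{eq:S}. Finally, every outer block makes finitely many queries and contains at least one step. Hence \eqref{eq:S} forces the method to stop.
\end{proof}

\section{Oracle complexity and computational cost}
\label{sec:complexity}

\subsection{Query count and general complexity}

\begin{lemma}[Query count]\label{lem:count}
If the method stops and its completed outer blocks contain $S$ steps, then the total number $N$ of queries satisfies
\[
N\leq1+w+(r^2+r+1)(S+\kappa^r).
\]
\end{lemma}
\begin{proof}
The initial query and the failed probes account for at most $1+w$ queries. Each step makes one query. Apart from failed probes, the reconstruction in a level-$j$ block with parameter $k$ uses one passing probe and at most $rk^j$ further queries. This is at most $(r+1)k^j$.

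A completed block of this kind contains at least $k^j$ steps, and each step lies in exactly one block of each level. So the completed outer blocks use at most $(1+r(r+1))S$ queries. The last outer block contains at most $\kappa^r$ steps and at most $\kappa^{r-j}$ blocks of level $j$. It therefore uses at most $(1+r(r+1))\kappa^r$ queries.
\end{proof}

\begin{theorem}[Order-$q$ oracle complexity]\label{thm:main}
Let Assumption~\ref{ass:main} hold with $p\geq3$ and $1\leq q<p$, and let $\eps_2=\infty$ if $q=1$. Define $\kappa$ and $w$ by \eqref{eq:kappa}, and $\tau$ by \eqref{eq:tau}. With probability at least $1-\alpha$, Algorithm~\ref{alg:main} outputs an $(\eps_1,\eps_2)$-stationary point after
\begin{equation}\label{eq:main}
\boxed{\,N=\cO_p\!\left(\frac{\Delta_f}{\tau}+\kappa^{p-q}+w+\left|\log_2\frac{\delta_0}{\rho(\tau)}\right|\right)}
\end{equation}
queries. If $W_f\subseteq W_0$, the probes can be omitted. The method is then deterministic, and \eqref{eq:main} always holds with $w=0$. In particular, this applies to every $f$ with $W_0=\cS^q$ and $\kappa=n$.
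\end{theorem}
\begin{proof}
Any output has been tested against \eqref{eq:stationary}. Combine Lemma~\ref{lem:probes}, Theorem~\ref{thm:steps} and Lemma~\ref{lem:count}. By \eqref{eq:theta} and \eqref{eq:scaling}, $\theta=\Theta_p(\tau)$ and $R_0=\Theta_p(\rho(\tau))$, which gives \eqref{eq:main}. If $W_f\subseteq W_0$, all probes pass and have no effect on the run.
\end{proof}

The method does not use $L$, so \eqref{eq:main} holds for every constant $L$ satisfying \eqref{eq:holder}.

\subsection{First-order stationarity}

\begin{corollary}[First-order bound]\label{cor:first}
Let $\eps_2=\infty$ and $s:=p+\nu$. The leading term of \eqref{eq:main} is
\begin{equation}\label{eq:first}
\frac{\Delta_f}{\tau}=\kappa^{\frac{r(r-1)/2+r\nu}{s-1}}\,L^{\frac1{s-1}}\,\Delta_f\,\eps_1^{-\frac s{s-1}}.
\end{equation}
For $q=p-2$, $\nu=1$ and $\delta_0=(\eps_1/L_0)^{1/p}$, with any $L_0>0$, the bound \eqref{eq:main} gives
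\begin{equation}\label{eq:canonical}
\boxed{\,N=\cO_p\!\left(\kappa^{3/p}L^{1/p}\Delta_f\,\eps_1^{-(p+1)/p}+\kappa^2+w+\left|\log_2\frac L{L_0}\right|\right).}
\end{equation}
\end{corollary}
\begin{proof}
Here $\rho(t)=t/\eps_1$, so $\Psi(t)=L\kappa^{r(r-1)/2+r\nu}t^{s-1}\eps_1^{-s}$. This gives \eqref{eq:first}. For $r=2$ and $\nu=1$, we have $\delta_0/\rho(\tau)=(\kappa^3L/L_0)^{1/p}$. The resulting term $\log_2\kappa$ is absorbed by $\kappa^2$.
\end{proof}

\begin{remark}[Comparison with earlier bounds]
The choices $W_0=\{0\}$ and $W_0=\cS^{p-2}$ in \eqref{eq:canonical} give \eqref{eq:intro-structured} and \eqref{eq:intro-dense}. Taking $L=L_{\max}$ in \eqref{eq:intro-dense} shows that it implies \eqref{eq:previous}. If the two runs make queries in turn and we stop when either one stops, then \eqref{eq:intro-dense} holds with certainty and \eqref{eq:intro-structured} holds with probability at least $1-\alpha$.

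For $q=1$ and $\kappa=n$, the exponent of $n$ in \eqref{eq:first} is smaller by $(p-1)(p-2)/(2(s-1))$ than the exponent $p-2+\nu/(s-1)$ of \cite{ZSS}. That method, however, does not use function values.

A small index does not make the problem easy. The functions in the deterministic lower bound of \cite{Carmon} have tridiagonal Hessians in a suitable basis, so they satisfy $\kappa(W_f)\leq2$ for $q\geq2$.
\end{remark}

\subsection{Second-order stationarity}

\begin{corollary}[Second-order bound]\label{cor:second}
Let $\nu=1$ and $\eps_2<\infty$, and let $X_1,X_2$ be as in \eqref{eq:X}.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $q=p-2\geq2$, the leading term of \eqref{eq:main} satisfies
\begin{equation}\label{eq:second}
\frac{\Delta_f}{\tau}\leq\max\Bigl\{\kappa^{\frac3p}X_1,\ \
\kappa^{\frac6{p+1}}X_1^{\frac{4p}{(p+1)^2}}X_2^{\frac{(p-1)^2}{(p+1)^2}},\ \
\kappa^{\frac5p}X_1^{\frac2{p+1}}X_2^{\frac{p-1}{p+1}},\ \
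\kappa^{\frac3{p-1}}X_2\Bigr\}.
\end{equation}
In particular, $\Delta_f/\tau\leq\kappa^{\max\{5/p,\,6/(p+1)\}}\max\{X_1,X_2\}$. If $\eps_2\geq(\kappa^3L)^{1/p}\eps_1^{(p-1)/p}$, then $\Delta_f/\tau=\kappa^{3/p}X_1$, as in the first-order case.
\item If $q=p-1$, then $\Delta_f/\tau\leq\kappa^{2/p}\max\{X_1,X_2\}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Put $t_0:=\eps_1^2/\eps_2$. Then $\rho(t)=t/\eps_1$ for $t\geq t_0$, and $\rho(t)=\sqrt{t/\eps_2}$ for $t<t_0$.

(a) Equation \eqref{eq:tau} reads $L\rho(\kappa^2\tau)\rho(\kappa\tau)\rho(\tau)^{p-1}=\tau$. Solving it in each of the four possible cases gives
\[
\frac1\tau=\begin{cases}
(\kappa^3L)^{1/p}\,\eps_1^{-(p+1)/p},&t_0\leq\tau,\\[2pt]
(\kappa^3L)^{2/(p+1)}\,\eps_1^{-4/(p+1)}\,\eps_2^{-(p-1)/(p+1)},&\tau<t_0\leq\kappa\tau,\\[2pt]
\kappa^{5/p}L^{2/p}\,\eps_1^{-2/p}\,\eps_2^{-1},&\kappa\tau<t_0\leq\kappa^2\tau,\\[2pt]
\kappa^{3/(p-1)}L^{2/(p-1)}\,\eps_2^{-(p+1)/(p-1)},&\kappa^2\tau<t_0.
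\end{cases}
\]
After multiplication by $\Delta_f$, these are the four terms of \eqref{eq:second}. In each term the exponents of $X_1$ and $X_2$ sum to one, and $3/(p-1)\leq6/(p+1)$. This gives the simplified bound. Under the last hypothesis of (a), the value of $\tau$ in the first line is at least $t_0$, so it is the solution of \eqref{eq:tau}.

(b) The equation is now $L\rho(\kappa\tau)\rho(\tau)^p=\tau$. In the cases $t_0\leq\tau$, $\tau<t_0\leq\kappa\tau$ and $\kappa\tau<t_0$, the ratio $\Delta_f/\tau$ equals, respectively,
\[
\kappa^{1/p}X_1,\qquad\kappa^{2/p}X_1^{2/(p+1)}X_2^{(p-1)/(p+1)},\qquad\kappa^{1/(p-1)}X_2.
\]
Each is at most $\kappa^{2/p}\max\{X_1,X_2\}$.
\end{proof}

\subsection{Inner computations and computational cost}

The auxiliary computations use no queries. For fixed $k$, the determining property says that a matrix depending linearly on $v_1,\ldots,v_k$ has full column rank. It therefore holds for almost every choice of directions as soon as $k\geq\kappa(W)$. The reconstruction \eqref{eq:That} is a linear least-squares problem. Lemma~\ref{lem:admissible} uses a global minimizer to prove existence, but any point satisfying \eqref{eq:admD} or \eqref{eq:admS} may be taken.

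We make no claim about arithmetic work or memory, since these computations involve tensors with $\Theta_p(n^p)$ entries. Exact arithmetic also matters more here than in \cite{Kabgani}. The test $Y\in W$ is exact, and the step $h$ in \eqref{eq:h} can be very small. The index is an algebraic quantity, so a small unstructured perturbation of $f$ can raise it to $n$. Finally, for $q=1$ the space $W_f$ records only the directions in which the gradient varies. Thus for $p=3$ and $q=1$ the index detects a low-dimensional active subspace, but it does not detect a sparse Hessian.

\section{Conclusions}
\label{sec:conclusions}

With an order-$(p-2)$ oracle, the dimension factor $n^{3/p}$ can be replaced by $\kappa^{3/p}$, where $\kappa$ is the index of the span of the differences of $\nabla^{p-2}f$. The span need not be known in advance. For $p\geq4$ and several common classes of objectives, the two missing derivatives then cost only a constant factor and an additive term. The same method finds second-order stationary points, adapts to the smoothness constant at an additive logarithmic cost, and applies to H\"older classes and to other oracle orders.

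Three questions remain. The first is whether the mixed terms in \eqref{eq:second} are necessary. The second is whether an unknown span can be exploited deterministically at the same cost. The third is whether the index has a quantitative version that is stable under perturbations of $f$ and errors in the oracle.

\appendix
\section{Technical proofs}
\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:index}]
All parts use the following sufficient condition. Nonzero vectors $v_1,\ldots,v_k$ become determining for $W$ after normalization if
\begin{equation}\label{eq:sufficient}
\{T\in W:\ T[v_1]=\cdots=T[v_k]=0\}=\{0\}.
\end{equation}
Indeed, let $A\in W^{(1)}$ satisfy $A[v_i]=0$ for all $i$. For every $u$, the form $A[u]$ lies in $W$, and $A[u][v_i]=A[v_i][u]=0$. By \eqref{eq:sufficient}, $A[u]=0$. Hence $A=0$.

\medskip
(a) We use Green's hyperplane restriction theorem \cite{Green}; see also \cite[Theorem~4.2.12]{BH}. Let $\mathcal A$ be a quotient of a polynomial ring over an infinite field by a homogeneous ideal, and let $\mathcal A_q$ be its part of degree $q$. Write its dimension in the Macaulay form
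\[
\dim\mathcal A_q=\sum_{i=1}^q\binom{m_i}{i},\qquad m_q>\cdots>m_1\geq0,
\]
with the convention $\binom mi=0$ for $m<i$. The theorem states that a general linear form $\ell$ satisfies
\[
\dim(\mathcal A/\ell\mathcal A)_q\leq\sum_{i=1}^q\binom{m_i-1}{i}.
\]
Suppose that $\dim\mathcal A_q<\binom{k+q}{q}$ for some $k\geq1$. Then $m_q\leq k+q-1$, so $m_i\leq k+i-1$ for all $i$. Therefore
\[
\dim(\mathcal A/\ell\mathcal A)_q\leq\sum_{i=1}^q\binom{k+i-2}{i}=\binom{k-1+q}{q}-1.
\]
Applying this $k$ times gives nonzero linear forms $\ell_1,\ldots,\ell_k$ of the polynomial ring such that $(\mathcal A/(\ell_1,\ldots,\ell_k))_q=0$.

Now let $\mathcal R:=\R[t_1,\ldots,t_n]$ and $\ell_u:=\sum_iu_it_i$. Identify $\cS^q$ with the dual of $\mathcal R_q$ by letting $T$ map $\ell_{u_1}\cdots\ell_{u_q}$ to $T[u_1,\ldots,u_q]$. Let $\mathcal I$ be the ideal generated by the annihilator of $W$ in $\mathcal R_q$, and put $\mathcal A:=\mathcal R/\mathcal I$. Then $\dim\mathcal A_q=\dim W$. The left side of \eqref{eq:sufficient} is the annihilator of $\mathcal I_q+\sum_i\ell_{v_i}\mathcal R_{q-1}$, so it is dual to $(\mathcal A/(\ell_{v_1},\ldots,\ell_{v_k}))_q$. It follows that $\kappa(W)\leq k$ whenever $k\geq1$ and $\dim W<\binom{k+q}{q}$. If $\kappa(W)\geq2$, this implies
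\[
\dim W\geq\binom{\kappa(W)-1+q}{q}\geq\frac{\kappa(W)^q}{q!}.
\]
If $\kappa(W)=1$, the claim follows from $\dim W\geq1$.

\medskip
(b) The $q$th derivative of $g_i(U_ix)$ is the pullback by $U_i$ of a symmetric $q$-form on $\R^d$. Such pullbacks form a space of dimension at most $d^q$. Hence $\dim W_f\leq Jd^q$. The bound on the index follows from (a), and is trivial if $W_f=\{0\}$.

\medskip
(c) Let $I_i$ consist of $i$ and of the indices $l>i$ for which $\nabla^2f(\cdot)[b_i,b_l]$ is nonconstant. Then $|I_i|\leq d+1$, and every $T\in W_f$ satisfies
\[
T[b_i,b_l]=0\qquad\text{whenever }l>i,\ l\notin I_i.
\]
So an entry $T[b_{i_1},\ldots,b_{i_q}]$ with smallest index $i$ vanishes unless all its indices lie in $I_i$. This gives $\dim W_f\leq n(d+1)^{q-1}$.

For the index we use Vandermonde directions, as in \cite{NR}. Let $v_m:=\sum_{l=1}^nl^{m-1}b_l$ for $m=1,\ldots,d+1$. Suppose that a nonzero $T\in W_f$ satisfies $T[v_m]=0$ for all $m$. Let $i$ be the smallest index occurring in any nonzero entry of $T$, and let $T[b_i,b_{i_2},\ldots,b_{i_q}]$ be such an entry. Define
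\[
y_l:=T[b_i,b_{i_2},\ldots,b_{i_{q-1}},b_l],\qquad l=1,\ldots,n.
\]
The vector $y$ is nonzero. It vanishes for $l<i$ by the choice of $i$, so it is supported in $I_i$. It also satisfies $\sum_ll^{m-1}y_l=0$ for $m=1,\ldots,d+1$. Since $|I_i|\leq d+1$, this Vandermonde system forces $y=0$, a contradiction. Thus \eqref{eq:sufficient} holds with $k=d+1$.

\medskip
(d) Every $T\in W_f$ has the form $\sum_ic_ia_i^{\otimes q}$. The $a_i$ are nonzero, so there is a $v$ with $\langle a_i,v\rangle\neq0$ for all $i$. If
\[
T[v]=\sum_ic_i\langle a_i,v\rangle\,a_i^{\otimes(q-1)}=0,
\]
then all $c_i$ vanish. Thus \eqref{eq:sufficient} holds with $k=1$. By polarization, the tensors $a^{\otimes(q-1)}$ span $\cS^{q-1}$, which has dimension $\binom{n+q-2}{q-1}$. If $J$ is at most this dimension, some choice of $a_1,\ldots,a_J$ gives independent tensors. A suitable minor is then a nonzero polynomial in the $a_i$, and independence holds outside its zero set.
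\end{proof}

\begin{thebibliography}{99}

\bibitem{Adil} Adil D, Bullins B, Sidford A, Zhang C (2025) Balancing gradient and Hessian queries in non-convex optimization. arXiv:2510.20786

\bibitem{AZ} Allen-Zhu Z (2018) How to make the gradients small stochastically: Even faster convex and nonconvex SGD. Advances in Neural Information Processing Systems 31

\bibitem{Ba} Ba FA, Melnyk O, Wald C, Steidl G (2024) Sparse additive function decompositions facing basis transforms. arXiv:2403.15563

\bibitem{BSV} Bandeira AS, Scheinberg K, Vicente LN (2012) Computation of sparse low degree interpolating polynomials and their application to derivative-free optimization. Mathematical Programming 134:223--257

\bibitem{Birgin} Birgin EG, Gardenghi JL, Mart\'inez JM, Santos SA, Toint PL (2017) Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. Mathematical Programming 163:359--368

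\bibitem{BP} Borwein JM, Preiss D (1987) A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. Transactions of the American Mathematical Society 303:517--527

\bibitem{BG} Brudnyi YuA, Ganzburg MI (1973) On an extremal problem for polynomials in $n$ variables. Mathematics of the USSR-Izvestiya 7:345--356

\bibitem{BH} Bruns W, Herzog J (1998) Cohen--Macaulay Rings, revised edn. Cambridge University Press

\bibitem{Bryant} Bryant RL, Chern SS, Gardner RB, Goldschmidt HL, Griffiths PA (1991) Exterior Differential Systems. Springer

\bibitem{Carmon} Carmon Y, Duchi JC, Hinder O, Sidford A (2020) Lower bounds for finding stationary points I. Mathematical Programming 184:71--120

\bibitem{CGTuniversal} Cartis C, Gould NIM, Toint PL (2019) Universal regularization methods: Varying the power, the smoothness and the accuracy. SIAM Journal on Optimization 29:595--615

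\bibitem{CGTsecond} Cartis C, Gould NIM, Toint PL (2020) A concise second-order complexity analysis for unconstrained optimization using high-order regularized models. Optimization Methods and Software 35:243--256

\bibitem{CJW} Cartis C, Jerad S, Welzel K (2025) On global rates for regularization methods based on secant derivative approximations. arXiv:2509.07580

\bibitem{CPR} Curtis AR, Powell MJD, Reid JK (1974) On the estimation of sparse Jacobian matrices. Journal of the Institute of Mathematics and its Applications 13:117--119

\bibitem{DCJ} Doikov N, Chayti EM, Jaggi M (2023) Second-order optimization with lazy Hessians. Proceedings of Machine Learning Research 202:8138--8161

\bibitem{DG25} Doikov N, Grapiglia GN (2025) First and zeroth-order implementations of the regularized Newton method with lazy approximated Hessians. Journal of Scientific Computing 103:32

\bibitem{DG26} Doikov N, Grapiglia GN (2026) On the complexity of lower-order implementations of higher-order methods. Mathematical Programming. arXiv:2510.07992

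\bibitem{Ekeland} Ekeland I (1974) On the variational principle. Journal of Mathematical Analysis and Applications 47:324--353

\bibitem{FVD} Fornasier M, Vyb\'iral J, Daubechies I (2021) Robust and resource efficient identification of shallow neural networks by fewest samples. Information and Inference 10:625--695

\bibitem{Green} Green M (1989) Restrictions of linear series to hyperplanes, and some results of Macaulay and Gotzmann. In: Algebraic Curves and Projective Geometry, Lecture Notes in Mathematics 1389, Springer, pp 76--86

\bibitem{GT} Griewank A, Toint PL (1982) Partitioned variable metric updates for large structured optimization problems. Numerische Mathematik 39:119--137

\bibitem{Kabgani} Kabgani A (2026) Multi-rate high-order regularization with an order-$(p-2)$ oracle. arXiv:2611.01819

\bibitem{NR} Newsam GN, Ramsdell JD (1983) Estimation of sparse Jacobian matrices. SIAM Journal on Algebraic and Discrete Methods 4:404--418

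\bibitem{PT} Powell MJD, Toint PL (1979) On the estimation of sparse Hessian matrices. SIAM Journal on Numerical Analysis 16:1060--1074

\bibitem{Tyagi} Tyagi H, Kyrillidis A, G\"artner B, Krause A (2016) Algorithms for learning sparse additive models with interactions in high dimensions. arXiv:1605.00609

\bibitem{ZSS} Zhou H, Sugiyama M, Suzuki T (2026) Finding stationary points under higher-order smoothness: Trapping algorithms and first-order lower bounds. arXiv:2610.02791

\end{thebibliography}

\end{document}
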